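\documentclass[aps,prl,amsmath,twocolumn,nobibnotes]{revtex4-2}
\usepackage{amssymb,amsthm,mathtools,braket,dsfont,hyperref}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\id}{\mathds{1}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gap}{gap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Output Block Size and the Query Complexity of Maximum-Likelihood Quantum Retrodiction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximum-likelihood tomography extends to arbitrary quantum channels as the minimization of the relative entropy between evidence and prediction. We ask how many evaluations of the channel and its adjoint this takes. For input dimension $d$ and output blocks of size at most $b$, we give an iteration that reaches accuracy $\epsilon$ with $\sqrt b\,\epsilon^{-1}\mathrm{polylog}(d/\epsilon)$ evaluations, for every channel and every evidence. For classical inputs, $\sqrt b$ improves to $b^{1/3}$. For deterministic methods at fixed accuracy, the two bounds are tight up to factors polylogarithmic in $d$, provided that $d\geqslant b$ and $d\geqslant b^{4/3}$, respectively. Randomized methods need $\Omega(b^{1/8})$ evaluations when $d=b^3$.
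\end{abstract}

\maketitle

Quantum tomography infers a state from measurement statistics~\cite{Hradil,Rehacek}, and quantum retrodiction infers it from the output of a channel~\cite{Petz}. Murk, Tan, M\"uller, and \v{S}afr\'anek~\cite{Murk} recently treated both as one optimization problem. They introduced a log-likelihood for an arbitrary channel and showed that its gradient defines a retrodiction map, the Kubo--Mori (KM) update. Iterating this map gives a method for reconstructing a global state from several quantum views of it, such as overlapping marginals. The iteration can stall at a nonoptimal boundary state, and Sidajaya \emph{et al.}~\cite{Sidajaya} found numerically that this is common. Ref.~\cite{Murk} lists general convergence guarantees and faster protocols among its open problems.

When the outputs commute, few iterations suffice. Classically, iterated retrodiction is the expectation-maximization algorithm~\cite{Cover,Csiszar}, whose error after $t$ steps is at most $(\ln d)/t$ for an input of dimension $d$. Lin, Cheng, and Li~\cite{Lin} obtained the same bound for quantum measurements with a log-Euclidean iteration, and Zhao~\cite{Zhao} extended their analysis to symmetric cones. These bounds contain no condition number and are linear in the number of qubits.

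Less is known when the outputs do not commute. Mirror descent with Polyak steps converges asymptotically~\cite{You}. He, Saunderson, and Fawzi~\cite{He} showed that the relative entropy, as a function of its second argument, is not smooth relative to the von Neumann entropy. It is smooth relative to the log-determinant, but the associated divergence generally grows linearly with the dimension. Interior-point methods~\cite{FawziSaunderson} apply as well, at the price of second-order information. This leaves open whether the logarithmic iteration count survives noncommuting outputs, even for two-qubit marginals.

In this paper, we show that the relevant quantity is the size $b$ of the largest quantum block of the output, which equals one for a measurement. We construct an iteration that converges for every channel. At fixed accuracy, it uses $\sqrt b\,\mathrm{polylog}\,d$ evaluations of the channel and its adjoint, or $b^{1/3}\mathrm{polylog}\,d$ if the input is classical. We prove that no deterministic method improves either exponent when $d\geqslant b$ and $d\geqslant b^{4/3}$, respectively, and that randomized methods also need a power of $b$. Finally, for $d$ of order $b^3$, deterministic methods that see only likelihood values and KM updates of the observed evidence need at least $b$ steps. They are therefore polynomially slower than our iteration.

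\paragraph*{Mathematical preliminaries.}
Let $\E$ be a channel on $d\times d$ matrices, $d\geqslant2$, and let the evidence $X$ be a state on its output. We write
\begin{equation}
\E=\bigoplus\nolimits_j\E_j,\qquad X=\bigoplus\nolimits_j w_jX_j .
\label{eq:blocks}
\end{equation}
Here $\E_j$ is completely positive (CP) with output dimension $b_j\leqslant b$, each $X_j$ is a state, and $(w_j)$ is a probability vector. The number of blocks is finite but otherwise arbitrary. Every channel has this form with a single block, and the multi-view setting of Ref.~\cite{Murk} has one block per view. As in that work, we assume $\E(\id)>0$. The channel has \emph{classical input} if $\E(\sigma)$ depends only on the diagonal of $\sigma$ in a known basis.

For $\tau>0$, not necessarily normalized, the log-likelihood is
\begin{equation}
\LL(\tau)=\Tr[X\ln\E(\tau)]=\sum\nolimits_jw_j\LL_j(\tau),
\end{equation}
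where $\LL_j(\tau)=\Tr[X_j\ln\E_j(\tau)]$. Each $\LL_j$ is concave and increasing in the operator order, and $\LL_j(s\tau)=\LL_j(\tau)+\ln s$. Its gradient is
\begin{equation}
\begin{split}
G_j(\tau)&=\E_j^\dagger\big[\Omega^{-1}_{\E_j(\tau)}(X_j)\big],\\
\Omega_Y^{-1}(X)&=\int_0^\infty(Y+s)^{-1}X(Y+s)^{-1}ds ,
\end{split}
\end{equation}
and $\Tr[G_j(\tau)\tau]=1$. With $G=\sum_jw_jG_j$, the KM update of a state $\sigma$ is $\sqrt\sigma\,G(\sigma)\sqrt\sigma$.

On singular states we set $\LL(\sigma)=\inf_{s>0}\LL(\sigma+s\id)$. This makes $\LL$ upper semicontinuous. Its maximum $\LL^\star$ over states equals its supremum over full-rank states, and we measure the error by
\begin{equation}
\gap(\sigma)=\LL^\star-\LL(\sigma).
\end{equation}
This is the excess of the relative entropy $D(X\Vert\E(\sigma))$ over its minimum.

A \emph{call} is one exact evaluation of $\E$ or $\E^\dagger$ on a Hermitian matrix chosen by the method. The method knows $d$, the block sizes, and $X$, and may compute freely between calls. A KM update costs two calls, as does a Petz update or an $R\rho R$ step.

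\paragraph*{Convergence for arbitrary channels.}
Our first result needs no assumption on the rank of the maximizer, on the spectrum of the evidence, or on the completeness or consistency of the data.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $b_*=\min\{b,d\}$. For every $\E$ and $X$ as above, the iteration below produces states $\sigma_t$ with
\begin{equation}
\gap(\sigma_t)\leqslant\frac{20\sqrt{b_*\ln d}+36\ln d}{t},\qquad t\geqslant1 .
\label{eq:rate}
\end{equation}
If $\E$ has classical input, its variant \eqref{eq:update.cq} achieves
\begin{equation}
\gap(\sigma_t)\leqslant\frac{20\,(b_*\ln^2 d)^{1/3}+36\ln d}{t}.
\label{eq:rate.cq}
\end{equation}
In both cases $\sigma_t$ is computed with $O(t\ln(dt))$ calls, and every limit point of $(\sigma_t)$ maximizes the log-likelihood.
\end{theorem}

Consider the reconstruction of $N$ qubits from any family of $r$-qubit marginals. Here $d=2^N$ and $b=2^r$, so accuracy $\epsilon\leqslant1$ requires
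\begin{equation}
O\big(\epsilon^{-1}(2^{r/2}\sqrt N+N)(N+\ln\epsilon^{-1})\big)
\end{equation}
calls. For fixed $r$, this is quadratic in the number of qubits. Equation~\eqref{eq:rate.cq} applies to the relative entropy between a state and the convex hull of $d$ given states on $\mathbb C^b$.

\paragraph*{The iteration.}
For $\pi>0$ and $\zeta\geqslant0$, let $c_j(\zeta)$ be the least $c\geqslant 0$ such that $\E_j(\zeta)\leqslant c\,\E_j(\pi)$. We call $\pi$ a \emph{cover} if
\begin{equation}
\sum\nolimits_jw_jc_j(\zeta)\leqslant\Tr\zeta\qquad\text{for all }\zeta\geqslant0 .
\label{eq:cover}
\end{equation}
The identity is a cover of trace $d$. A cover of trace at most $3b$ is obtained with $O(\ln d)$ calls by retrodicting evidence that is flat on each block (see the End Matter). We fix a cover with $\Tr\pi\leqslant3b_*$.

Let $m=\min\{1,(10\ln d/b_*)^{1/2}\}$, $\tau_0=m\pi$, and $z_1=\id/d$. Step $t\geqslant1$ has three parts.

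(1) \emph{Retrodict.} Put $y=\tau_{t-1}+z_t$ and
\begin{equation}
H_j=t\,G_j(y),\quad r_j=\Tr[H_jz_t],\quad a_j=\max\{1,r_j/2\}.
\end{equation}

(2) \emph{Reweight the views.} Find $\xi>0$ such that the quantities
\begin{equation}
h_j=\Tr[H_j\xi],\quad \lambda_j=\frac1{a_j+h_j},\quad H=\sum\nolimits_jw_j\lambda_jH_j
\end{equation}
satisfy
\begin{equation}
H\leqslant\frac{30}m\id,\qquad
\frac{10}m\Tr\xi\leqslant\sum\nolimits_jw_j\lambda_jh_j+\frac2{t^2}.
\label{eq:balance}
\end{equation}
An explicit recursion with $\lceil\log_2(dt^2)\rceil$ steps does this (see the End Matter).

(3) \emph{Update.} With $K=H-\id$, set
\begin{equation}
\begin{split}
z'&=(\id+\tfrac m2K)\,z_t\,(\id+\tfrac m2K),\\
\tau_t&=\tau_{t-1}+\tfrac34z_t+\tfrac14z'+2\xi,\\
z_{t+1}&\propto\exp\big(\ln z_t+\tfrac m{30}K\big),\qquad \Tr z_{t+1}=1 .
\end{split}
\label{eq:update}
\end{equation}
The estimate is $\sigma_t=\tau_t/\Tr\tau_t$.

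For classical input, all these matrices are diagonal. We then take $m=\min\{1,(\ln d/b_*)^{2/3}\}$ and replace \eqref{eq:update} by
\begin{equation}
\tau_t=\tau_{t-1}+z_t+2\xi,\qquad z_{t+1}\propto z_t\,e^{\sqrt{mH/30}} .
\label{eq:update.cq}
\end{equation}

The sequence $z_t$ follows the matrix exponentiated gradient rule~\cite{Tsuda}, whose step size is limited by the largest eigenvalue of the gradient. Part (2) bounds this eigenvalue by discounting the views responsible for it. The discount loses some likelihood, and adding $2\xi$ to the estimate recovers it. The cover guarantees this recovery, at a cost proportional to $b_*$. The matrix $z'$ is a diluted $R\rho R$ step~\cite{Rehacek}, which absorbs the second-order error of the exponentiated gradient in the manner of linear coupling~\cite{AZO}.

Trading a large gradient for progress is the width reduction of Christiano \emph{et al.}~\cite{CKMST}. Ene and Vladu~\cite{EneVladu} used it for $\ell_\infty$ regression, where it also gives the exponent $1/3$. Manoj and Patel~\cite{Manoj} used block Lewis weights to replace the number of groups by the dimension in robust regression. The cover plays a similar role here.

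\paragraph*{Optimality.}
The two exponents cannot be improved by deterministic methods, even if they apply $\E$ and $\E^\dagger$ to matrices unrelated to any gradient.

\begin{theorem}[Deterministic lower bound]\label{thm:lower}
Let $b,d\geqslant2$. Consider output blocks of sizes $b$ and $1$, and a pure evidence $X=\proj x$ in the first block. For every deterministic method that makes at most $t\geqslant1$ calls and returns a state $\sigma$, the following hold.

(i) There is a channel for which
\begin{equation}
\gap(\sigma)\geqslant\ln\frac{\min\{b,d\}}{(t+1)^2}-12 .
\end{equation}

(ii) If $d\geqslant b^{4/3}$, there is a channel with classical input for which
\begin{equation}
\gap(\sigma)\geqslant\ln\frac{b}{(t+1)^3}-12 .
\end{equation}
\end{theorem}

At fixed accuracy, the deterministic complexity is thus $\sqrt{\min\{b,d\}}$ in general, and $b^{1/3}$ for classical inputs with $d\geqslant b^{4/3}$, both up to factors polylogarithmic in $d$. In particular, deterministic inference through a general $N$-qubit channel needs exponentially many calls in $N$, while $O(N)$ calls suffice for a measurement.

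The hard channels contain a chain that is revealed one link at a time, as in the lower bounds of convex optimization~\cite{NY,Nesterov}. The difficulty is that a positive definite query has nonzero weight on every link, so orthogonality alone hides nothing. We cancel these weights exactly by counterterms, and choose the links so that the counterterms are too small to spoil complete positivity.

This construction adapts the channel to the method. A second construction shows that a power of $b$ is needed also when the channel is fixed in advance.

\begin{theorem}[Randomized lower bound]\label{thm:random}
There are constants $c>0$ and $b_0$ with the following property. Let $b\geqslant b_0$ and $d=b^3$, with blocks and evidence as in Theorem~\ref{thm:lower}. For every randomized method making at most $c\,b^{1/8}$ calls, there is a channel with classical input on which $\gap(\sigma)\geqslant1$ with probability at least $1/2$.
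\end{theorem}

\paragraph*{Comparison with the KM update.}
The protocol of Ref.~\cite{Murk} retrodicts only the observed evidence, whereas ours also retrodicts flat and reweighted evidence. Some such additional access to the channel is necessary for a deterministic method.

\begin{theorem}\label{thm:KM}
In the setting of Theorem~\ref{thm:lower}, suppose that a deterministic method learns only the value of $\LL$ and the KM update of $X$ at $t<b$ adaptively chosen full-rank states. Then there is a channel with classical input for which $\gap(\sigma)\geqslant\ln[d/(t+1)^3]-12$.
\end{theorem}

For $d=\lceil e^{13}b^3\rceil$, such a method needs at least $b$ updates to bring the gap below one, whatever damping, line search, or memory it uses. Theorem~\ref{thm:upper} does so with $O(b^{1/3}\ln^{5/3}b)$ calls.

\paragraph*{Discussion and conclusions.}
We have given a globally convergent protocol for the inference problem of Ref.~\cite{Murk} and determined its deterministic query complexity at fixed accuracy, up to logarithmic factors. The input dimension costs only logarithms, the number of views does not affect the number of calls, and a coherent output block costs the square root of its size. Measurements are the case $b=1$.

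Our bounds count calls. Each step still manipulates $d\times d$ matrices, or vectors of length $d$ for classical input, and the lower bounds do not restrict methods that exploit an explicit description of the channel. The hard instances use evidence that no input reproduces. We do not claim that $\LL(\sigma_t)$ increases at every step, and we do not use the monotonicity conjecture of Ref.~\cite{Murk}. The optimal dependence on $\epsilon$ and the exact randomized exponents are not determined here.

\appendix
\section{End Matter}

\paragraph*{Two-sided bounds on the log-likelihood.}
The lower bound in the next lemma is a matrix analogue of the energy estimate in Ref.~\cite{EneVladu}, Lemma~4.3.

\begin{lemma}\label{lem:bounds}
For $\tau,\rho>0$, put $Y=\E_j(\tau)$, $Z=\E_j(\rho)$, $\delta=Z-Y$, and $A=\Omega_Y^{-1}(X_j)$. Then
\begin{align}
\LL_j(\rho)-\LL_j(\tau)&\leqslant\ln\Tr[G_j(\tau)\rho],\label{eq:up}\\
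\LL_j(\rho)-\LL_j(\tau)&\geqslant\Tr[A(\delta-\delta Z^{-1}\delta)].\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
Concavity gives $\LL_j(s\rho)-\LL_j(\tau)\leqslant s\Tr[G_j(\tau)\rho]-1$. The choice $s=1/\Tr[G_j(\tau)\rho]$ yields \eqref{eq:up}. Next,
\begin{multline*}
(Y+s)^{-1}-(Z+s)^{-1}\\
=(Y+s)^{-1}\big[\delta-\delta(Z+s)^{-1}\delta\big](Y+s)^{-1}.
\end{multline*}
The integral of the left side over $s>0$ is $\ln Z-\ln Y$. Using $(Z+s)^{-1}\leqslant Z^{-1}$ and taking the trace against $X_j$ gives \eqref{eq:low}.
\end{proof}

\paragraph*{Balancing.}
One recursion produces both the cover and the reweighting. Let $\mathcal F_j$ be CP maps with output dimensions $n_j$. Let $C_j\geqslant0$ be matrices with $C_j+\mathcal F_j(\id)>0$, and let $p_j\geqslant0$ be numbers with $\bar p=\sum_jp_jn_j>0$. For $\xi>0$ define
\begin{equation}
R(\xi)=\sum\nolimits_jp_j\,\mathcal F_j^\dagger\big[(C_j+\mathcal F_j(\xi))^{-1}\big].
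\end{equation}

\begin{lemma}\label{lem:balance}
Let $0<\eta\leqslant1$, $n=\lceil\log_2(d/\eta)\rceil$, $\xi_0=\eta\bar p\,\id/d$, and
\begin{equation}
\xi_{i+1}=\exp\Big(\ln\xi_i+\ln\frac{\id+R(\xi_i)}2\Big).
\end{equation}
Then $\xi=\frac1n\sum_{i=0}^{n-1}\xi_i$ satisfies $R(\xi)\leqslant3\id$, $\Tr\xi\leqslant\bar p$, and $\Tr\xi\leqslant\Tr[\xi R(\xi)]+2\eta\bar p$.
\end{lemma}

The proof adapts the averaging argument of Refs.~\cite{CCLY,Lin} to unnormalized matrices.

\begin{proof}
The function
\begin{equation*}
g(\xi)=\Tr[\xi R(\xi)]=\bar p-\sum\nolimits_jp_j\Tr\big[C_j(C_j+\mathcal F_j(\xi))^{-1}\big]
\end{equation*}
is concave and at most $\bar p$. The Golden--Thompson inequality $\Tr e^{A+B}\leqslant\Tr[e^Ae^B]$~\cite{Bhatia} gives
\begin{equation*}
2\Tr\xi_{i+1}\leqslant\Tr\xi_i+g(\xi_i).
\end{equation*}
By induction, $\Tr\xi_i\leqslant\bar p$. Summing over $i<n$ gives $\sum_{i<n}\Tr\xi_i\leqslant\sum_{i<n}g(\xi_i)+2\eta\bar p$. Concavity of $g$ then proves the last assertion.

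Using Kraus operators, write $\id+R(\xi)=T^\dagger M(\xi)^{-1}T$. Here $T$ is injective and independent of $\xi$, and $M(\xi)$ is a direct sum of $\id$ and copies of the matrices $C_j+\mathcal F_j(\xi)$. For every vector $v$,
\begin{equation*}
\bra v(\id+R(\xi))^{-1}\ket v=\min_{T^\dagger u=v}\bra uM(\xi)\ket u
\end{equation*}
is a minimum of affine functions of $\xi$. Hence $(\id+R(\xi))^{-1}$ is operator concave in $\xi$. Since the logarithm is operator monotone and operator concave, $\ln(\id+R(\xi))$ is operator convex. Therefore
\begin{equation*}
\ln\frac{\id+R(\xi)}2\leqslant\frac{\ln\xi_n-\ln\xi_0}n\leqslant\frac{\ln(d/\eta)}n\,\id\leqslant(\ln2)\id ,
\end{equation*}
which gives $R(\xi)\leqslant3\id$.
\end{proof}

To obtain the cover, take $\mathcal F_j=\E_j$, $C_j=0$, $p_j=w_j$, and $\eta=1$. Then $\pi=3\xi$ has trace at most $3b$ and satisfies $\sum_jw_j\E_j^\dagger[\E_j(\pi)^{-1}]\leqslant\id$. Since $c_j(\zeta)\leqslant\Tr[\E_j(\pi)^{-1}\E_j(\zeta)]$, condition \eqref{eq:cover} follows. Up to normalization, $\pi$ is an approximate $D$-optimal design~\cite{KW}.

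To obtain \eqref{eq:balance}, take the scalar-valued maps $\mathcal F_j=\Tr[H_j\,\cdot\,]$, with $C_j=a_j$, $p_j=mw_j/10$, and $\eta=t^{-2}$. Then $\bar p=m/10$ and $R(\xi)=mH/10$.

The matrices $H_j$ are never formed separately. Write $H_j=\E_j^\dagger(A_j)$, where all $A_j$ are computed from $\E(y)$. One call to $\E$ gives $\Tr[H_j\zeta]=\Tr[A_j\E_j(\zeta)]$ for all $j$, and one call to $\E^\dagger$ gives any linear combination of the $H_j$. The cover therefore costs $2\lceil\log_2d\rceil$ calls, and step $t$ costs at most $2\lceil\log_2(dt^2)\rceil+4$.

\clearpage
\onecolumngrid
\section*{Supplementary Material}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Let $\ell$ be a real number, to be chosen later. For $\tau>0$ define the concave functions
\begin{equation}
f_0(\tau)=-\Tr\tau,\qquad f_t(\tau)=t\big[\LL(\tau/t)-\ell+1\big]-\Tr\tau\quad(t\geqslant1).
\end{equation}
Since $t\ln(s/t)+t-s\leqslant0$ for $s=\Tr\tau_t$, we have
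\begin{equation}
f_t(\tau_t)\leqslant t\,[\LL(\sigma_t)-\ell].
\label{eq:ft}
\end{equation}
We fix $t$, write $z=z_t$, and bound $f_t(\tau_t)-f_{t-1}(\tau_{t-1})$ from below. Throughout, $m\leqslant1$, $\tau_{t-1}\geqslant m\pi$, $0<\lambda_j\leqslant1$, and $\lambda_jr_j\leqslant2$. We also use the elementary fact that $0\leqslant B\leqslant qZ$, with $Z>0$, implies $BZ^{-1}B\leqslant qB$. Put
\begin{equation}
y'=y+\tfrac12(z'-z),\qquad y''=y+4\xi,\qquad V=\Tr[zK^2].
\end{equation}
Then $\tau_t=(y'+y'')/2$ in \eqref{eq:update}, and $\tau_t=(y+y'')/2$ in \eqref{eq:update.cq}.

\paragraph*{Adding $z$.}
We have $H_j=G_j(y/t)$ and $\Tr[H_j\tau_{t-1}]=t-r_j$. For $t\geqslant2$, Eq.~\eqref{eq:up} and $\ln s\leqslant s-1$ give
\begin{equation*}
(t-1)\,\LL\Big(\frac{\tau_{t-1}}{t-1}\Big)\leqslant(t-1)\LL(y/t)+1-\sum\nolimits_jw_jr_j .
\end{equation*}
For $t=1$ the same holds with zero on the left, since then $r_j\leqslant1$. Hence
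\begin{equation}
f_t(y)-f_{t-1}(\tau_{t-1})\geqslant\LL(y/t)-\ell+\sum\nolimits_jw_jr_j-1 .
\label{eq:step1}
\end{equation}

\paragraph*{Adding $\xi$.}
Apply \eqref{eq:low} to the pair $y,y''$. Here $\delta=4\E_j(\xi)\leqslant q_jY$ with $q_j=4c_j(\xi)/m$. Thus $\delta\leqslant\frac{q_j}{1+q_j}Z$, and
\begin{equation*}
t\,[\LL_j(y'')-\LL_j(y)]\geqslant\frac{4h_j}{1+q_j}.
\end{equation*}
Let $x_j=h_j/a_j\leqslant h_j$. For $x,q\geqslant0$ we have $\frac x{1+x}\leqslant\ln(1+x)\leqslant\ln(1+q+x)\leqslant q+\frac x{1+q}$. Since $\frac{x_j}{1+x_j}=\lambda_jh_j$, it follows that
\begin{equation*}
\frac{2h_j}{1+q_j}\geqslant\ln(1+x_j)+\lambda_jh_j-2q_j .
\end{equation*}
The cover property gives $\sum_jw_jq_j\leqslant(4/m)\Tr\xi$. Using $8/m+2\leqslant10/m$ and \eqref{eq:balance}, we obtain
\begin{equation}
\begin{split}
\tfrac12[f_t(y'')-f_t(y)]&\geqslant\sum\nolimits_jw_j\big[\ln(1+x_j)+\lambda_jh_j\big]-\Big(\frac8m+2\Big)\Tr\xi\\
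&\geqslant\sum\nolimits_jw_j\ln(1+x_j)-\frac2{t^2}.
\end{split}
\label{eq:step2}
\end{equation}

\paragraph*{The $R\rho R$ step.}
We bound $\LL_j(y')-\LL_j(y)$ in two ways. First, $y'\geqslant y-z/2$. For the pair $y,\,y-z/2$ we have $0\leqslant-\delta=\E_j(z)/2\leqslant Z$. Monotonicity and \eqref{eq:low} therefore give
\begin{equation}
t\,[\LL_j(y')-\LL_j(y)]\geqslant-r_j .
\label{eq:crude}
\end{equation}

Second, let $P=z^{1/2}$, $Q=\frac m2KP$, and $P'=P+Q$. Then $z'=P'P'^\dagger$ and $z'-z=QP'^\dagger+PQ^\dagger$. For every $c>c_j(QQ^\dagger)$, complete positivity implies
\begin{equation*}
\frac12\begin{pmatrix}\E_j(QQ^\dagger)&\E_j(QP'^\dagger)\\ \E_j(P'Q^\dagger)&\E_j(z')\end{pmatrix}
+\begin{pmatrix}\frac c{4m}\E_j(z)&\frac12\E_j(PQ^\dagger)\\ \frac12\E_j(QP^\dagger)&\frac mc\E_j(QQ^\dagger)\end{pmatrix}\geqslant0 .
\end{equation*}
The off-diagonal blocks of this sum equal $\delta=\E_j(y'-y)$. Its lower right block is at most $\E_j(z'/2+m\pi)\leqslant Z=\E_j(y')$. Taking the Schur complement and letting $c$ decrease to $c_j(QQ^\dagger)$ gives
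\begin{equation*}
\delta Z^{-1}\delta\leqslant\tfrac12\E_j(QQ^\dagger)+\frac{c_j(QQ^\dagger)}{4m}\E_j(z).
\end{equation*}
Since $z'-z-QQ^\dagger=\frac m2(Kz+zK)$, Eq.~\eqref{eq:low} becomes
\begin{equation}
t\,[\LL_j(y')-\LL_j(y)]\geqslant\frac m4\Tr[H_j(Kz+zK)]-\frac{r_j\,c_j(QQ^\dagger)}{4m}.
\label{eq:fine}
\end{equation}

We multiply \eqref{eq:fine} by $w_j\lambda_j$ and \eqref{eq:crude} by $w_j(1-\lambda_j)$, and sum over $j$. With $\lambda_jr_j\leqslant2$, the cover property, and $\Tr[QQ^\dagger]=m^2V/4$, this yields
\begin{equation*}
t\,[\LL(y')-\LL(y)]\geqslant\frac m2\Tr[HKz]-\frac m8V-\sum\nolimits_jw_j(1-\lambda_j)r_j .
\end{equation*}
Moreover, $\Tr[y'-y]=\frac m2\Tr[Kz]+\frac{m^2}8V$. As $HK-K=K^2$ and $m\leqslant1$,
\begin{equation}
\tfrac12[f_t(y')-f_t(y)]\geqslant\frac m8V-\frac12\sum\nolimits_jw_j(1-\lambda_j)r_j .
\label{eq:step3}
\end{equation}

\paragraph*{Combining the estimates.}
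We have $\sum_jw_jr_j-1=\Tr[zK]+\sum_jw_j(1-\lambda_j)r_j$. Also,
\begin{equation*}
\tfrac12(1-\lambda_j)r_j\geqslant\ln a_j .
\end{equation*}
This is clear if $a_j=1$. Otherwise $r_j=2a_j$, and the left side is at least $a_j-1$. Finally, $\ln a_j+\ln(1+x_j)=-\ln\lambda_j$. Adding \eqref{eq:step1}, \eqref{eq:step2}, and \eqref{eq:step3}, and using concavity of $f_t$, we find
\begin{equation}
f_t(\tau_t)-f_{t-1}(\tau_{t-1})\geqslant\Tr[zK]+\frac m8V-\Delta-\frac2{t^2},
\qquad \Delta=\ell-\LL(y/t)+\sum\nolimits_jw_j\ln\lambda_j .
\label{eq:master}
\end{equation}
For the variant \eqref{eq:update.cq} we omit \eqref{eq:step3}, and \eqref{eq:master} holds without the term $mV/8$. To bound $\Delta$, note that \eqref{eq:up} and Jensen's inequality give, for every $\omega>0$,
\begin{equation}
\LL(\omega)-\LL(y/t)+\sum\nolimits_jw_j\ln\lambda_j\leqslant\sum\nolimits_jw_j\ln\big(\lambda_j\Tr[H_j\omega]\big)\leqslant\ln\Tr[H\omega].
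\label{eq:jensen}
\end{equation}

\paragraph*{General channels.}
Let $\rho$ be any full-rank state and put $\ell=\LL(\rho)$. By \eqref{eq:jensen}, $\Delta\leqslant\ln\Tr[H\rho]\leqslant\Tr[\rho K]$. Let $\alpha=m/30$, so that $\alpha K\leqslant\id$ by \eqref{eq:balance}. The Golden--Thompson inequality, together with $e^s\leqslant1+s+s^2$ for $s\leqslant1$, gives $\ln\Tr e^{\ln z+\alpha K}\leqslant\alpha\Tr[zK]+\alpha^2V$. Thus
\begin{equation}
\frac1\alpha\Tr[\rho(\ln z_{t+1}-\ln z_t)]\geqslant\Tr[\rho K]-\Tr[zK]-\alpha V .
\label{eq:mirror}
\end{equation}
Since $\alpha\leqslant m/8$, the sum of \eqref{eq:master} and \eqref{eq:mirror} shows that $f_t(\tau_t)+\alpha^{-1}\Tr[\rho\ln z_{t+1}]$ decreases by at most $2/t^2$ in step $t$. Its initial value is $-m\Tr\pi-\alpha^{-1}\ln d$. Using \eqref{eq:ft}, $\ln z_{t+1}\leqslant0$, and $\sum_t2/t^2\leqslant4$, we get
\begin{equation*}
t\,[\LL(\rho)-\LL(\sigma_t)]\leqslant3mb_*+\frac{30\ln d}m+4 .
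\end{equation*}
Taking the supremum over $\rho$, inserting $m$, and using $4\leqslant6\ln d$ proves \eqref{eq:rate}.

\paragraph*{Classical input.}
All input matrices are now diagonal. For $\beta>0$, let $\rho>0$ maximize $\LL+\beta\ln\det$ over diagonal states. Stationarity gives $G(\rho)+\beta\rho^{-1}=(1+\beta d)\id$, so $G(\rho)\leqslant(1+\beta d)\id$. Put $\ell=\LL(\rho)-\ln(1+\beta d)$. Then $\ell\to\LL^\star$ as $\beta\to0$, because $\LL(\rho)\geqslant\LL(\rho')+\beta\ln\det\rho'$ for every diagonal state $\rho'>0$.

Apply \eqref{eq:low} to the pair $\rho,\omega$, with $\omega>0$ diagonal. We have $\delta-\delta Z^{-1}\delta=Y-YZ^{-1}Y$, and complete positivity gives $YZ^{-1}Y\leqslant\E_j(\rho\omega^{-1}\rho)$. Hence
\begin{equation*}
\LL(\omega)-\LL(\rho)\geqslant1-(1+\beta d)\Tr[\rho^2\omega^{-1}].
\end{equation*}
Replacing $\omega$ by $s\omega$ and optimizing over $s>0$ gives $\ell\leqslant\LL(\omega)+\ln\Tr[\rho^2\omega^{-1}]$. We combine this with \eqref{eq:jensen}, take $\omega=\rho(H+s\id)^{-1/2}$, and let $s\to0$. With $J=\sqrt H-\id$, the result is
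\begin{equation*}
\Delta\leqslant2\ln\Tr[\rho\sqrt H]\leqslant2\Tr[\rho J].
\end{equation*}
Let $\alpha=\sqrt{m/30}\leqslant1/2$. Then $\alpha J\leqslant\id$ and $z_{t+1}\propto z_te^{\alpha J}$. Arguing as for \eqref{eq:mirror} and using $K=2J+J^2$, we find
\begin{equation*}
\frac2\alpha\Tr[\rho(\ln z_{t+1}-\ln z_t)]\geqslant2\Tr[\rho J]-2\Tr[zJ]-2\alpha\Tr[zJ^2]\geqslant\Delta-\Tr[zK].
\end{equation*}
Adding \eqref{eq:master}, without its term $mV/8$, and summing over the steps gives
\begin{equation*}
t\,[\ell-\LL(\sigma_t)]\leqslant3mb_*+\frac{11\ln d}{\sqrt m}+4 .
\end{equation*}
The iterates do not depend on $\beta$. Letting $\beta\to0$ and inserting $m$ proves \eqref{eq:rate.cq}. The calls were counted in the End Matter, and the statement about limit points follows from upper semicontinuity. \qed

\subsection*{From completely positive maps to hard channels}

All three lower bounds use the following reduction. Fix a unit vector $x\in\mathbb C^b$ and numbers $\beta,D\geqslant1$, and put
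\begin{equation*}
\kappa=\frac1{\beta D},\qquad S=\sqrt\kappa\proj x+(\id-\proj x).
\end{equation*}
Let $\Phi$ be a CP map into the $b\times b$ matrices, with $\Phi(\rho)>0$ and $\Tr\Phi(\rho)<D$ for all states $\rho$. Then
\begin{equation}
\E(\rho)=\frac{S\Phi(\rho)S}D\oplus\Big(\Tr\rho-\frac{\Tr[S\Phi(\rho)S]}D\Big)
\label{eq:channel}
\end{equation}
is a channel with $\E(\id)>0$. Its adjoint discards off-diagonal blocks and acts as $\E^\dagger(A\oplus a)=a\id+D^{-1}\Phi^\dagger[S(A-a\id)S]$. Each call to $\E$ or $\E^\dagger$ can thus be answered with one call to $\Phi$ or $\Phi^\dagger$, and it suffices to consider methods that call these maps.

\begin{lemma}\label{lem:gap}
Suppose that $\Phi(\rho_*)\geqslant\theta\proj x$ for some state $\rho_*$ and some $\theta>0$. Let $\sigma$ be a state and $w$ a vector with $\braket{x|w}=1$, $\|w\|^2\leqslant\beta$, and $\bra w\Phi(\sigma)\ket w\leqslant\beta$. Then, for the channel \eqref{eq:channel} and $X=\proj x\oplus0$,
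\begin{equation*}
\gap(\sigma)\geqslant\ln(\theta/\beta)-4 .
\end{equation*}
\end{lemma}
\begin{proof}
The matrix $Z_*=S\Phi(\rho_*)S$ dominates $\kappa\theta\proj x$, so $\bra xZ_*^{-1}\ket x\leqslant1/(\kappa\theta)$. Jensen's inequality gives $\bra x\ln Z_*\ket x\geqslant\ln(\theta/\beta)-\ln D$.

Now let $Z=S\Phi(\sigma)S$ and $u=x+\sqrt\kappa\,(w-x)$. Then $Su=\sqrt\kappa\,w$, so $\bra uZ\ket u\leqslant1/D$. Also $\|x-u\|^2\leqslant1/D$. The matrix $T=\ln(\id+DZ)$ satisfies $0\leqslant T\leqslant DZ$ and $\|T\|\leqslant\ln(1+D^2)\leqslant D$. Therefore
\begin{equation*}
\ln D+\bra x\ln Z\ket x\leqslant\bra xT\ket x\leqslant2\bra uT\ket u+2\|T\|\,\|x-u\|^2\leqslant4 .
\end{equation*}
The claim follows from $\gap(\sigma)\geqslant\bra x(\ln Z_*-\ln Z)\ket x$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

Put $k=t+1$ and $n=\min\{b,d\}$. We may assume $n\geqslant8k^2$, and in part (ii) also $b\geqslant k^3$, since otherwise the claimed bounds are negative. Set $\gamma=48/n$ and $L=n/1400$.

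\paragraph*{The chain.}
Let $v_1,\dots,v_k\in\mathbb C^d$ and $u_1=x,u_2,\dots,u_k\in\mathbb C^b$ be orthonormal families, and let $V$ and $U$ be the matrices with these columns. Let $\omega_j$ and $\nu_j$, $1\leqslant j\leqslant k$, be Hermitian matrices on $\mathbb C^d$ and $\mathbb C^b$, respectively, of operator norm at most $\gamma$. These are the counterterms. Define maps into the $k\times k$ matrices by
\begin{equation*}
\mathcal N(\rho)_{ij}=\bra{v_i}\rho\ket{v_j}-\delta_{ij}\Tr[\omega_j\rho],\qquad
\mathcal M(A)_{ij}=\bra{u_i}A\ket{u_j}-\delta_{ij}\Tr[\nu_jA].
\end{equation*}
Let $B$ be the $k\times k$ matrix with $B_{jj}=1$, $B_{j+1,j}=-1$, and all other entries zero. We set
\begin{equation}
\Phi(\rho)=(\Tr\rho)\id+L\,\mathcal M^\dagger\big[B\,\mathcal N(\rho)B^T\big],\qquad
\Phi^\dagger(A)=(\Tr A)\id+L\,\mathcal N^\dagger\big[B^T\mathcal M(A)B\big].
\label{eq:Phi}
\end{equation}
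In part (ii), the $v_j$ are distinct basis vectors, and every input is first replaced by its diagonal part.

The links of the chain are $l_j=u_j-u_{j+1}$, with $u_{k+1}=0$, so that $\sum_jl_j=x$. Expanding \eqref{eq:Phi} gives
\begin{equation*}
\Phi(\rho)=L\,(UBV^\dagger)\rho(UBV^\dagger)^\dagger+\Psi(\rho),\qquad
\Psi(\rho)=(\Tr\rho)\id-L\sum_j\Tr[\omega_j\rho]\proj{l_j}-L\sum_j\Tr[Q_j\rho]\,\nu_j ,
\end{equation*}
where $Q_j=\proj{v_j-v_{j-1}}-\omega_j-\omega_{j-1}$, with $v_0=0$ and $\omega_0=0$. Since $\|B\|\leqslant2$, both $\sum_j\proj{l_j}$ and $\sum_j\proj{v_j-v_{j-1}}$ are at most $4\id$. The Choi matrix of $\Psi$ therefore differs from the identity in norm by at most
\begin{equation*}
L\Big\|\sum_j\omega_j^T\otimes\proj{l_j}\Big\|+L\Big\|\sum_jQ_j^T\otimes\nu_j\Big\|\leqslant L(4\gamma+4\gamma+2k\gamma^2)\leqslant14L\gamma\leqslant\frac12 .
\end{equation*}
Here we used $2k\gamma\leqslant12/k\leqslant6$. Hence $\Psi$ and $\Phi$ are CP, and $\frac12\id\leqslant\Psi(\rho)\leqslant\frac32\id$ for every state $\rho$. Also, $\Tr\Phi(\rho)\leqslant4L+3b/2<2(b+d)$. We use \eqref{eq:channel} with $D=2(b+d)$ and $\beta=2k$.

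In part (i), the pure state $\rho_*$ with vector $k^{-1/2}\sum_jv_j$ satisfies $\Phi(\rho_*)\geqslant(L/k)\proj x$. In part (ii), the state $\rho_*=k^{-1}\sum_j\proj{v_j}$ satisfies $\Phi(\rho_*)\geqslant(L/k)\sum_j\proj{l_j}\geqslant(L/k^2)\proj x$, by the Cauchy--Schwarz inequality. On the other hand, $w=\sum_ju_j$ has $\|w\|^2=k$ and $\braket{l_j|w}=\delta_{jk}$, so
\begin{equation*}
\bra w\Phi(\sigma)\ket w\leqslant L\bra{v_k}\sigma\ket{v_k}+\tfrac32k .
\end{equation*}
Since $L\gamma\leqslant1/2$ and $\ln2800<8$, Lemma~\ref{lem:gap} shows that
\begin{equation}
\bra{v_k}\sigma\ket{v_k}\leqslant\gamma\quad\Longrightarrow\quad
\gap(\sigma)\geqslant
\begin{cases}\ln(n/k^2)-12&\text{in part (i)},\\ \ln(n/k^3)-12&\text{in part (ii)}.\end{cases}
\label{eq:last.link}
\end{equation}
It remains to keep the last link hidden from the method.

\paragraph*{Hiding one link.}

\begin{lemma}\label{lem:hide}
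Let $k\geqslant2$ and $N\geqslant8k^2$. Let $\mathcal S$ be a real vector space of Hermitian $N\times N$ matrices with $\dim\mathcal S\leqslant k$. In each of the following two cases, there are a unit vector $v$ and a Hermitian matrix $\omega$ such that $\bra v\rho\ket v=\Tr[\omega\rho]$ for all $\rho\in\mathcal S$.

(a) The vector $v$ lies in a prescribed subspace of codimension at most $k^2$, and $\|\omega\|\leqslant48/N$.

(b) The vector $v$ is a basis vector outside a prescribed set of at most $k$ basis vectors, and $\|\omega\|\leqslant2k/N$.
\end{lemma}
\begin{proof}
The operator norm is dual to the trace norm. By the Hahn--Banach theorem, it suffices to find $v$ such that $|\bra v\rho\ket v|$ obeys the stated bound for all $\rho\in\mathcal S$ with $\|\rho\|_1\leqslant1$. By Auerbach's lemma, the normed space $(\mathcal S,\|\cdot\|_1)$ has a basis $(\rho_i)$ of unit vectors whose coordinate functionals also have norm one. Thus $\Lambda=\sum_i|\rho_i|$ satisfies $\Tr\Lambda\leqslant k$ and $-\Lambda\leqslant\rho\leqslant\Lambda$ for all such $\rho$. Some admissible basis vector has $\bra v\Lambda\ket v\leqslant k/(N-k)\leqslant2k/N$, which proves (b).

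For (a), note that at most $2k^2$ eigenvalues of $\Lambda$ exceed $1/(2k)$. Intersect the prescribed subspace with the orthogonal complement of the corresponding eigenvectors. The resulting space $\mathcal W$ has dimension at least $N-3k^2\geqslant N/2\geqslant16$. If $\rho\in\mathcal S$ and $\|\rho\|_1=1$, the eigenvalues $\mu_i$ of the compression of $\rho$ to $\mathcal W$ satisfy $|\mu_i|\leqslant1/(2k)$ and $\sum_i|\mu_i|\leqslant1$. For a standard complex Gaussian vector $g\in\mathcal W$, we get
\begin{equation*}
\mathbb E\,e^{k\bra g\rho\ket g}=\prod_i(1-k\mu_i)^{-1}\leqslant e^{2k},\qquad\text{so}\qquad
\Pr[\bra g\rho\ket g>6]\leqslant e^{-4k}.
\end{equation*}
By the usual volume bound, the unit sphere of $\mathcal S$ has a $1/2$-net with at most $5^k$ points. Except with probability $(5e^{-4})^k<1/10$, we have $\bra g\rho\ket g\leqslant6$ on the whole net. The functional $\rho\mapsto\bra g\rho\ket g$ then has norm at most $12$. By Chebyshev's inequality, $\|g\|^2\geqslant\frac12\dim\mathcal W\geqslant N/4$ except with probability $4/\dim\mathcal W\leqslant1/4$. Some $g$ has both properties, and $v=g/\|g\|$ proves (a).
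\end{proof}

\paragraph*{The adversary.}
By inserting idle calls, we may assume that the method alternates between $\Phi$ and $\Phi^\dagger$, with arguments $\rho_1,A_1,\dots,\rho_t,A_t$. Let $\rho_k=\sigma$ be its output. In part (ii), replace each $\rho_s$ by its diagonal part. Starting from $u_1=x$ and $\nu_1=0$, we choose the remaining data as the arguments arrive.

When $\rho_s$ arrives, apply Lemma~\ref{lem:hide} to $\mathcal S=\mathrm{span}\{\rho_1,\dots,\rho_s\}$ to choose $v_s$ and $\omega_s$. In part (i), use case (a) and require $v_s$ to be orthogonal to $v_i$ and $\rho_rv_i$ for all $i<s$ and $r\leqslant s$. These are at most $k^2$ conditions. In part (ii), use case (b) to choose an unused basis vector. The orthogonality conditions then hold automatically, and $2k/d\leqslant2/b\leqslant\gamma$, because $k\leqslant b^{1/3}$ and $d\geqslant b^{4/3}$.

When $A_s$ arrives, apply case (a) to $\mathcal S=\mathrm{span}\{A_1,\dots,A_s\}$ to choose $u_{s+1}$ and $\nu_{s+1}$. Require $u_{s+1}$ to be orthogonal to $u_i$ and $A_ru_i$ for all $i,r\leqslant s$. These are $s(s+1)\leqslant k^2$ conditions.

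These rules ensure that the final data satisfy
\begin{equation*}
\mathcal N(\rho_s)_{ij}=0\quad\text{if }\max\{i,j\}\geqslant s,\qquad
\mathcal M(A_s)_{ij}=0\quad\text{if }\max\{i,j\}\geqslant s+1 .
\end{equation*}
Column $j$ of $B$ is supported on $\{j,j+1\}$. Hence $B\mathcal N(\rho_s)B^T$ and $B^T\mathcal M(A_s)B$ are both supported on the first $s$ indices. By \eqref{eq:Phi}, the answers $\Phi(\rho_s)$ and $\Phi^\dagger(A_s)$ depend only on $v_j,\omega_j,u_j,\nu_j$ with $j\leqslant s$. These are already fixed when the answers are due. Every call can therefore be answered exactly as the final map answers it, and the deterministic method returns the same $\sigma$ when run on that map. Finally, $\bra{v_k}\sigma\ket{v_k}=\Tr[\omega_k\sigma]\leqslant\gamma$, and \eqref{eq:last.link} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:random}}

We hide the chain in Gaussian noise, in the spirit of the matrix--vector lower bounds of Ref.~\cite{Simchowitz}. We may assume that the method makes exactly $t=\lfloor cb^{1/8}\rfloor\geqslant1$ calls. Put $k=t+1$ and $L=750k^3$. Below, $o(1)$ refers to $b\to\infty$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

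\paragraph*{The random instance.}
All of the following random objects are independent. Let $e_1,\dots,e_k$ be uniform in $\{1,\dots,d\}$. Let $u_2,\dots,u_k$ be centered complex Gaussian vectors with covariance $(\id-\proj x)/(b-1)$, and put $u_1=x$ and $u_{k+1}=0$. Let $Z_1,\dots,Z_d$ be standard Gaussian Hermitian $b\times b$ matrices with respect to the Hilbert--Schmidt inner product. There is an absolute constant $c_0>0$ such that $\varsigma=c_0/\sqrt b$ satisfies $\Pr[\|\varsigma Z_e\|>1/4]\leqslant e^{-b}$~\cite{Vershynin}.

With $l_j=u_j-u_{j+1}$, put $C_1=\proj{l_1}$ and $C_j=\proj{l_j}-\mathbb E\proj{l_j}$ for $j\geqslant2$. Define
\begin{equation*}
\Phi(\rho)=\sum_e\rho_{ee}\,(\id+\varsigma Z_e)+L\sum_{j=1}^k\rho_{e_je_j}C_j .
\end{equation*}
Write the Gram matrix of $u_1,\dots,u_k$ as $\id+F$, so that $\mathbb E\|F\|_2^2\leqslant k^2/(b-1)$. Call the instance \emph{good} if $4Lk\|F\|_2^2\leqslant1$ and $\|\varsigma Z_e\|\leqslant1/4$ for all $e$. By Markov's inequality and a union bound, the instance is good with probability $1-O(k^6/b)-b^3e^{-b}=1-o(1)$.

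Consider a good instance with $b$ large. For $j\geqslant2$ we have $\mathbb E\proj{l_j}\leqslant2\id/(b-1)$. Moreover, $\|l_j\|^2\leqslant8$ for all $j$, and $Lk=o(b)$. Hence every state $\rho$ satisfies
\begin{equation*}
\tfrac12\id\leqslant\Phi(\rho)-L\sum_j\rho_{e_je_j}\proj{l_j}\leqslant\tfrac54\id,\qquad \Tr\Phi(\rho)<2b .
\end{equation*}
Thus $\Phi$ is positive with classical input, and so it is CP. We use \eqref{eq:channel} with $D=2b$ and $\beta=5k$. As before, $\rho_*=k^{-1}\sum_j\proj{e_j}$ gives $\Phi(\rho_*)\geqslant(L/k^2)\proj x$.

The vector $w=\sum_ju_j$ has $\braket{x|w}=1$ and $\|w\|^2\leqslant2k$. Also $\braket{l_j|w}=\delta_{jk}+\varepsilon_j$, where $\varepsilon=B^TF(1,\dots,1)^T$ satisfies $L\|\varepsilon\|^2\leqslant1$. If $L\sigma_{e_ke_k}\leqslant1$, then
\begin{equation*}
\bra w\Phi(\sigma)\ket w\leqslant\tfrac52k+2L\sigma_{e_ke_k}+2L\|\varepsilon\|^2\leqslant5k ,
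\end{equation*}
and Lemma~\ref{lem:gap} gives $\gap(\sigma)\geqslant\ln150-4\geqslant1$.

\paragraph*{The information in the answers.}
Fix the internal randomness of the method, and extend the method arbitrarily to answers that no channel produces. Regard $\Phi$ as a real linear map from $\mathbb R^d$ to the Hermitian matrices. Its noise part is $\varsigma$ times a standard Gaussian matrix. By linearity, we may assume that the arguments of $\Phi$ are orthonormal, and likewise those of $\Phi^\dagger$.

The component of an answer along the earlier arguments of the other map is determined by the earlier answers. We therefore record only the orthogonal component. By rotation invariance, the noise matrix between the orthogonal complements of the earlier arguments is still standard Gaussian, given the past and the hidden data $(e_j,u_j)_j$. Each recorded answer is thus an orthogonal projection of the noiseless answer, plus fresh Gaussian noise of variance $\varsigma^2$ per coordinate.

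Let $\mathsf P$ be the joint law of the hidden data and the recorded answers. Let $\mathsf Q$ be the law of the modified process in which the noiseless answer to call number $q$ omits the terms with $j>q$. Under $\mathsf Q$, the argument of call $q$ depends on the hidden data only through $e_1,\dots,e_{q-1}$ and $u_1,\dots,u_q$. It is therefore independent of the omitted terms.

For $j\geqslant2$ we have $\mathbb E\|C_j\|_2^2\leqslant8$, and $\mathbb E(\Tr[AC_j])^2\leqslant4/(b-1)^2$ for every fixed Hermitian $A$ with $\|A\|_2=1$. For a unit argument $p\in\mathbb R^d$ of $\Phi$, or a unit argument $A$ of $\Phi^\dagger$, the omitted terms satisfy
\begin{equation*}
\mathbb E\Big\|L\sum_{j>q}p_{e_j}C_j\Big\|_2^2\leqslant\frac{8k^2L^2}d,\qquad
\mathbb E\Big\|L\sum_{j>q}\Tr[AC_j]\ket{e_j}\Big\|^2\leqslant\frac{4L^2}{(b-1)^2}\Big(k+\frac{k^2}d\Big).
\end{equation*}
Both bounds are $O(kL^2/b^2)$. Two Gaussians of covariance $\varsigma^2\id$ whose means differ by $\mu$ have relative entropy $\|\mu\|^2/(2\varsigma^2)$. The chain rule over the $t$ calls gives
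\begin{equation*}
D(\mathsf Q\Vert\mathsf P)=O\Big(\frac{k^2L^2}{\varsigma^2b^2}\Big)=O\Big(\frac{k^8}b\Big).
\end{equation*}
If $c$ is small enough, Pinsker's inequality bounds the total variation distance between $\mathsf P$ and $\mathsf Q$ by $1/4$.

Under $\mathsf Q$, the output $\sigma$ is independent of $e_k$, so $\mathsf Q[L\sigma_{e_ke_k}>1]\leqslant L/d=o(1)$. In the true process, the instance is therefore good and has $\gap(\sigma)\geqslant1$ with probability at least $3/4-o(1)$. Averaging over the internal randomness shows that, for large $b$, the method fails on some good instance with probability at least $1/2$. \qed

\subsection*{Proof of Theorem~\ref{thm:KM}}

We use the classical-input chain \eqref{eq:Phi} with $k=t+1\leqslant b$, but now with $n=d$, so that $\gamma=48/d$ and $L=d/1400$. We may again assume $n\geqslant8k^2$. The derivation of \eqref{eq:last.link} did not use $n\leqslant b$, so it remains valid. Fix the orthonormal vectors $u_j$ in advance and put $\nu_j=0$. Then
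\begin{equation*}
\Phi(\rho)=(\Tr\rho)\id+L\sum_j\mathcal N(\rho)_{jj}\proj{l_j}.
\end{equation*}
Let $\rho_1,\dots,\rho_t$ be the queried states and $\rho_k=\sigma$ the output. When $\rho_s$ arrives, let $v_s$ be the unused basis vector on which $\rho_s$ has the least weight, and put $\omega_s=\bra{v_s}\rho_s\ket{v_s}\id$. Then $\|\omega_s\|\leqslant1/(d-k+1)\leqslant\gamma$ and $\mathcal N(\rho_s)_{ss}=0$.

Link $s$ is thus absent from $\Phi(\rho_s)$. The span of $u_1,\dots,u_s$ contains $x$ and is invariant under $\E(\rho_s)$, and the restriction of $\E(\rho_s)$ to it involves only the links $j<s$. This restriction determines $\LL(\rho_s)$ and $\Omega^{-1}_{\E(\rho_s)}(X)$. The latter matrix is supported on the same span, so its image under $\E^\dagger$ involves only the links $j\leqslant s$. The value and the KM update at $\rho_s$ are therefore independent of all later choices. Since $\bra{v_k}\sigma\ket{v_k}\leqslant\gamma$, Eq.~\eqref{eq:last.link} gives $\gap(\sigma)\geqslant\ln(d/k^3)-12$. \qed

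\end{document}
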